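\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for\\ Experience-replay Innovative Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-agent learning algorithms are often studied through the evolutionary dynamics that they approximate. For Experience-replay Innovative Dynamics (ERID), with learning rate $\alpha$ and buffer size $K$, the main theorem of Zhang, Stella and Barreiro-Gomez states that the policies follow the Brown--von Neumann--Nash (BNN) dynamics as $K\to\infty$ and $\alpha K\to0$. We give a short and complete proof. An exact identity compares the contents of the buffer directly with the deterministic trajectory, so the expectations of the reward averages are never computed. The only probabilistic step is a variance bound. The argument yields an error of order $\alpha K+K^{-1/2}$ on bounded time intervals, from any fully mixed initial policy, and also covers the two Smith-type versions of ERID. Two examples show that neither bounded time nor full mixing can be dropped.
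\end{abstract}

\section{Introduction}
In multi-agent reinforcement learning (MARL), each agent learns from rewards whose distribution changes as the other agents learn. Evolutionary game theory offers a way to study this feedback, by replacing the random learning process with a differential equation. The standard example is due to B\"orgers and Sarin~\cite{BS}, who showed that Cross learning with small steps approaches the replicator dynamics in probability over finite times. Limits of this kind are commonly proved with a martingale estimate and Gronwall's inequality; see Kurtz~\cite{Kurtz}, Bena\"im and Weibull~\cite{BW}, and Darling and Norris~\cite{DN}.

Innovative dynamics, such as BNN~\cite{BvN} and Smith~\cite{Smith}, are nonlinear in the payoffs, so inserting a single sampled reward gives a biased update. To address this, Zhang, Stella and Barreiro-Gomez~\cite{ERID} introduced ERID, which first averages the rewards of the last $K$ rounds. Related analyses consider large batches during which the policy is frozen~\cite{BDK}, or actor-critic learning with a buffer of fixed size~\cite{DMD}. More recently, Zhang and Stella~\cite{ZS} studied BNN learning in zero-sum games when an unbiased payoff signal is available for every action. In ERID, by contrast, the policy moves at every round, the buffer grows in the limit, and only the chosen action is rewarded.

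The only argument we know for the convergence of ERID is the original one~\cite[Theorem~1]{ERID}. It calculates the expectations of the reward averages and then takes three limits in turn: $\alpha K\to0$ to freeze the policies, $K\to\infty$ to apply the law of large numbers, and a passage to continuous time. It also leaves some work undone. The expectation of a ratio is replaced by a ratio of expectations, the dependence between samples is not treated, and the last step identifies a vector field without bounding the distance between trajectories.

\textit{Contribution}. We replace the expectation calculation and the three limits by one inequality. The error of the reward averages, relative to \emph{any} fully mixed profile, is controlled by the frequencies of the joint actions in the buffer (Lemma~\ref{lem}). We take this profile to be the point on the BNN trajectory itself. As a result, no random denominator appears, an action missing from the buffer needs no separate treatment, and no separate discretisation estimate is required. We use no concentration inequality, maximal inequality, stopping time or stochastic approximation theorem, and we obtain a rate of convergence as well.

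The ingredients have known origins. The observation that a buffer spans a policy change of only $O(\alpha K)$ is from~\cite{ERID}. The identity behind Lemma~\ref{lem} is a form of the usual linearisation of a ratio estimator~\cite[Chapter~6]{Cochran}. The Gronwall comparison, with an error that is small only after integration in time, follows~\cite[Section~4.1]{DN}. What we add is their combination along the deterministic trajectory.

Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:main} contains the algorithm and the proofs. Section~\ref{sec:eval} tests the hypotheses on two games, and Section~\ref{sec:conc} concludes.

\subsection{Motivating Example}
Consider a player with two actions, both paying $1$, whose policy is held at $(1/2,1/2)$. ERID estimates the payoff of the first action as $1$ if that action occurs in the buffer, and as $0$ otherwise. The second case has probability $2^{-K}$. Now take $\alpha=4^{-K}$, so that $\alpha K\to0$. One unit of time, that is, $1/\alpha$ rounds, contains $\lfloor4^K/K\rfloor$ disjoint buffers. With probability tending to one, at least one of them lacks the first action.

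The estimates therefore need not be accurate at all rounds simultaneously, and a proof based on such accuracy would require an extra relation between $\alpha$ and $K$. We only control their error averaged over time.

\section{Preliminaries}\label{sec:prel}
This section sets up the game and the dynamics. For a vector or matrix, $\|\cdot\|$ is the sum of the absolute values of its entries.

\subsection{Game Theory}
Two players have at most $M$ actions each. When they choose actions $i$ and $j$, they receive $A_{ij}$ and $B_{ji}$, respectively. Fix $R>0$ such that all payoffs lie in $[-R,R]$, and put $\Lambda=2RM$. A \emph{profile} $z=(x,y)$ is a pair of mixed strategies. It is \emph{fully mixed} if all its entries are positive. We collect the payoff of each action and the mean payoff, for both players, in
\[
u(z)=\big((Ay,\;x^TAy),\;(Bx,\;y^TBx)\big).
\]
The distribution of the joint action is the matrix $p(z)=xy^T$. Since $xy^T-x'y'^T=(x-x')y^T+x'(y-y')^T$, we have
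\begin{equation}\label{eq:p}
\|p(z)-p(z')\|\le\|z-z'\|.
\end{equation}

\subsection{Dynamics and Learning}\label{sec:dyn}
Let $x$ be a mixed strategy, and let $r$ consist of action payoffs $\bar r_i$ and a mean payoff $\bar r$, all in $[-R,R]$. The BNN rule is
\begin{equation}\label{eq:bnn}
V_i(x,r)=[\bar r_i-\bar r]_+-x_i\sum_j[\bar r_j-\bar r]_+ .
\end{equation}
Applying $V$ to each player separately gives the two-player BNN dynamics
\begin{equation}\label{eq:ode}
\dot z=V(z,u(z)).
\end{equation}
We use only the following evident properties of~\eqref{eq:bnn}:
\begin{equation}\label{eq:prop}
V\text{ is bounded and Lipschitz},\qquad \sum_iV_i(x,r)=0,\qquad V_i(x,r)\ge-\Lambda x_i .
\end{equation}
In particular, $x+\alpha V(x,r)$ is again a mixed strategy whenever $0<\alpha\le1/\Lambda$.

We recall two textbook facts. First, suppose that $F$ is Lipschitz on a compact convex set $X$ and that, for some $h>0$, $z+hF(z)\in X$ for all $z\in X$. Then $\dot z=F(z)$ has a unique solution in $X$, defined for all $t\ge0$, from each initial point~\cite[Chapter~4]{Sandholm}. Thus~\eqref{eq:ode} is well posed. By~\eqref{eq:prop}, each entry of its solution satisfies
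\begin{equation}\label{eq:int}
z_i(t)\ge e^{-\Lambda t}z_i(0).
\end{equation}
Second, Gronwall's inequality states that if $f$ is continuous and $f(t)\le a+b\int_0^tf(s)\,ds$ on $[0,T]$, with $b\ge0$, then $f(T)\le ae^{bT}$.

\section{Experience-replay Innovative Dynamics}\label{sec:main}
We now recall the algorithm of~\cite{ERID}, prove its convergence for the BNN rule, and then turn to the other two rules.

\subsection{Experience Replay}
In round $n=0,1,\dots$, the players draw their actions from the profile $\pi(n)$, independently given the past. Each keeps its own actions and rewards from the last $K$ rounds, including round $n$. From this buffer it computes $\bar r_i$, the average of the rewards obtained with action $i$, which is set to $0$ if that action is absent. It also computes $\bar r$, the sum of all stored rewards divided by $K$. Writing $r(n)$ for these estimates of both players, the update is
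\begin{equation}\label{eq:erid}
\pi(n+1)=\pi(n)+\alpha V(\pi(n),r(n)).
\end{equation}
While the buffer is filling, any other convention with estimates in $[-R,R]$ would serve equally well. The \emph{policy trajectory} $\hat\pi$ is the piecewise linear path with $\hat\pi(\alpha n)=\pi(n)$.

For $n\ge K$, let $Q_n$ be the matrix whose $(i,j)$ entry is the fraction of the rounds $n-K+1,\dots,n$ in which the joint action was $(i,j)$. The players do not observe $Q_n$, but it determines all their estimates. The next lemma is deterministic, and the profile $z$ in it need not be related to the way the buffer was filled.

\begin{lemma}\label{lem}
Let $n\ge K$, and let $z$ be any profile whose entries are all at least $\rho>0$. Then each entry of $u(z)-r(n)$ is at most $(2R/\rho)\,\|p(z)-Q_n\|$ in absolute value.
\end{lemma}

\begin{proof}
By symmetry, consider the first player. Put $D=xy^T-Q_n$. Deviations from an average sum to zero, so $\sum_j(Q_n)_{ij}(A_{ij}-\bar r_i)=0$. This also holds if action $i$ is absent, because row $i$ of $Q_n$ then vanishes. Moreover, $\bar r=\sum_{i,j}(Q_n)_{ij}A_{ij}$. Hence
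\[
x_i\big((Ay)_i-\bar r_i\big)=\sum_jD_{ij}(A_{ij}-\bar r_i),
\qquad
x^TAy-\bar r=\sum_{i,j}D_{ij}A_{ij}.
\]
Both right-hand sides are at most $2R\|D\|$ in absolute value, and $\rho\le x_i\le1$.
\end{proof}

\subsection{ERID with BNN Dynamics}
The following is Theorem~1 of~\cite{ERID} in quantitative form. The original statement leaves the sense of convergence and the initial policy implicit, although its proof assumes positive action probabilities. Section~\ref{sec:eval} shows that the result is false without full mixing, and also false uniformly over unbounded time.

\begin{theorem}\label{th:bnn}
Let both players of a two-player normal form game use ERID with the BNN rule~\eqref{eq:bnn}, starting from a fully mixed profile $\pi(0)$. Let $z$ solve~\eqref{eq:ode} with $z(0)=\pi(0)$. For every $T>0$ there is a constant $C$, depending only on the game, $\pi(0)$ and $T$, such that for all $K\ge1$ and $0<\alpha\le1/\Lambda$,
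\[
\E\max_{0\le t\le T}\|\hat\pi(t)-z(t)\|\le C\Big(\alpha K+\frac1{\sqrt K}\Big).
\]
In particular, if $\alpha K\to0$ and $K\to\infty$, then $\hat\pi\to z$ uniformly on bounded time intervals, in mean and hence in probability.
\end{theorem}

\begin{proof}
Below, $C$ denotes deterministic constants with the stated dependence, which may change from line to line. Let $f(t)=\max_{s\le t}\|\hat\pi(s)-z(s)\|$. Define the sampling noise by
\[
W_n=Q_n-\frac1K\sum_{m=n-K+1}^np(\pi(m))\quad(n\ge K),\qquad W_n=0\quad(n<K).
\]
Given the past, the indicator that $(i,j)$ is played in round $m$ has mean $p(\pi(m))_{ij}$. For $n\ge K$, each entry of $W_n$ is therefore an average of $K$ martingale differences bounded by $1$. These are orthogonal, so the entry has second moment at most $1/K$. Thus
\begin{equation}\label{eq:noise}
\E\|W_n\|\le M^2/\sqrt K .
\end{equation}

Let $\alpha K\le t\le T$ and $n=\lfloor t/\alpha\rfloor$. Every round $m$ in the buffer, including $m=n$, satisfies $0\le t-\alpha m\le\alpha K$. As $z$ has bounded speed,
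\begin{equation}\label{eq:window}
\|\pi(m)-z(t)\|\le f(t)+\|z(\alpha m)-z(t)\|\le f(t)+C\alpha K .
\end{equation}
By~\eqref{eq:int}, Lemma~\ref{lem} applies to $z(t)$ with $\rho=e^{-\Lambda T}\min_iz_i(0)$. Since $V$ is Lipschitz,
\begin{align*}
\big\|V(\pi(n),r(n))-V\big(z(t),u(z(t))\big)\big\|
&\le C\big(\|\pi(n)-z(t)\|+\|Q_n-p(z(t))\|\big)\\
&\le C\big(f(t)+\alpha K+\|W_n\|\big).
\end{align*}
The second line follows from~\eqref{eq:p} and~\eqref{eq:window}, because $Q_n-W_n$ is the average of the matrices $p(\pi(m))$ over the buffer.

The left-hand side is the norm of the right derivative of $\hat\pi-z$ at $t$. For $t<\alpha K$, this norm is at most $C$, since $V$ is bounded. Integrating, we obtain for all $t\le T$
\[
f(t)\le CZ+C\int_0^tf(s)\,ds,
\qquad\text{where}\quad
Z=\alpha K+\int_0^T\|W_{\lfloor s/\alpha\rfloor}\|\,ds .
\]
Gronwall's inequality gives $f(T)\le Ce^{CT}Z$, and $\E Z\le\alpha K+TM^2/\sqrt K$ by~\eqref{eq:noise}.
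\end{proof}

\subsection{ERID with Smith Dynamics}
The Smith rule~\cite{Smith} compares the actions in pairs:
\begin{equation}\label{eq:smith}
V_i(x,r)=\sum_jx_j[\bar r_i-\bar r_j]_+-x_i\sum_j[\bar r_j-\bar r_i]_+ .
\end{equation}
With this choice, \eqref{eq:ode} is the Smith dynamics, and we recover Theorem~2 of~\cite{ERID}.

\begin{theorem}
Theorem~\ref{th:bnn} holds with~\eqref{eq:smith} in place of~\eqref{eq:bnn}.
\end{theorem}

\begin{proof}
The rule~\eqref{eq:smith} satisfies~\eqref{eq:prop}, and no other property of $V$ was used.
\end{proof}

\subsection{ERID with Smith-replicator-based Pairwise Dynamics}
The last rule in~\cite{ERID} gives each player bounds $0\le\underline x_i\le\overline x_i\le1$. A mixed strategy is \emph{feasible} if $\underline x_i\le x_i\le\overline x_i$ for all $i$. The rule is
\begin{equation}\label{eq:srp}
V_i(x,r)=\sum_j\Big((x_j-\underline x_j)(\overline x_i-x_i)[\bar r_i-\bar r_j]_+-(x_i-\underline x_i)(\overline x_j-x_j)[\bar r_j-\bar r_i]_+\Big),
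\end{equation}
and the corresponding result is Theorem~3 of~\cite{ERID}.

\begin{theorem}
If both initial policies are feasible, then Theorem~\ref{th:bnn} holds with~\eqref{eq:srp} in place of~\eqref{eq:bnn}.
\end{theorem}

\begin{proof}
For feasible $x$, we have $\sum_iV_i=0$ and $-\Lambda(x_i-\underline x_i)\le V_i\le\Lambda(\overline x_i-x_i)$. Hence $x+\alpha V(x,r)$ is feasible for $0<\alpha\le1/\Lambda$. The feasible profiles form a compact convex set, so both~\eqref{eq:erid} and, by Section~\ref{sec:dyn}, \eqref{eq:ode} remain in it. On this set~\eqref{eq:prop} holds, and the proof of Theorem~\ref{th:bnn} applies unchanged.
\end{proof}

\section{Evaluation}\label{sec:eval}
Two games show that the conditions made explicit in Theorem~\ref{th:bnn} are needed for the result itself. Both use the BNN rule, and neither plays any part in the proofs above.

\medskip\noindent\textbf{An unexplored dominant action}. Let
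\[
A=\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad B=0,\qquad x(0)=(1,0).
\]
The first player only ever receives the reward $0$. All its estimates vanish, and its policy is constant for every $\alpha$ and $K$. The BNN dynamics, however, read $\dot x_2=(1-x_2)^2$, so $x_2(t)=t/(1+t)$. Convergence can thus fail if the initial policy is not fully mixed.

\medskip\noindent\textbf{Matching Pennies}. Let
\[
A=-B=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\]
and start both players at $(1/2,1/2)$, so that $z(t)$ is constant. Fix $K\ge2$ and $0<\alpha\le1/4$, and let $U$ be the set of profiles with all entries in $[1/4,3/4]$.

Suppose that, for $L=K+\lceil4/\alpha\rceil$ consecutive rounds, the second player chooses action $1$ while the first alternates. From the $K$-th of these rounds on, the first player has $\bar r_1=1$, $\bar r_2=-1$ and $|\bar r|\le1/3$. As long as the profile is in $U$, each update then raises $x_1$ by $\alpha(1-\bar r)(1-x_1)\ge\alpha/6$. The profile therefore leaves $U$ within these $L$ rounds.

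Inside $U$, each joint action has conditional probability at least $1/16$. After any history ending in $U$, an exit within $L$ rounds thus has probability at least $16^{-L}$, so an exit eventually occurs almost surely. Consequently $\sup_{t\ge0}\|\hat\pi(t)-z(t)\|\ge1/4$ almost surely, and convergence is not uniform on $[0,\infty)$.

\section{Conclusion}\label{sec:conc}
The convergence of ERID follows from an identity for averages, a variance bound and Gronwall's inequality, once the buffer is compared directly with the deterministic trajectory. One argument covers all three rules of~\cite{ERID} in the whole regime $K\to\infty$, $\alpha K\to0$. Choosing $K$ of order $\alpha^{-2/3}$ gives an error $O(\alpha^{1/3})$.

We leave two questions open: i) whether this rate is optimal, and ii) which forms of exploration restore convergence from initial policies on the boundary of the simplex.

\begin{thebibliography}{99}
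\bibitem{BDK} W.~Barfuss, J.~F.~Donges and J.~Kurths. Deterministic limit of temporal difference reinforcement learning for stochastic games. \emph{Physical Review E} 99 (2019), 043305. arXiv:1809.07225.

\bibitem{BW} M.~Bena\"im and J.~W.~Weibull. Deterministic approximation of stochastic evolution in games. \emph{Econometrica} 71 (2003), 873--903.

\bibitem{BS} T.~B\"orgers and R.~Sarin. Learning through reinforcement and replicator dynamics. \emph{Journal of Economic Theory} 77 (1997), 1--14.

\bibitem{BvN} G.~W.~Brown and J.~von Neumann. Solutions of games by differential equations. In \emph{Contributions to the Theory of Games I}, Princeton University Press, 1950, 73--79.

\bibitem{Cochran} W.~G.~Cochran. \emph{Sampling Techniques}, third edition. Wiley, 1977.

\bibitem{DN} R.~W.~R.~Darling and J.~R.~Norris. Differential equation approximations for Markov chains. \emph{Probability Surveys} 5 (2008), 37--79.

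\bibitem{DMD} S.~Di~Castro Shashua, S.~Mannor and D.~Di~Castro. Analysis of stochastic processes through replay buffers. In \emph{Proc.\ ICML}, 2022. arXiv:2206.12848.

\bibitem{Kurtz} T.~G.~Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{Journal of Applied Probability} 7 (1970), 49--58.

\bibitem{Sandholm} W.~H.~Sandholm. \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.

\bibitem{Smith} M.~J.~Smith. The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov. \emph{Transportation Science} 18 (1984), 245--252.

\bibitem{ZS} T.~Zhang and L.~Stella. Teaching an old dynamics new tricks: regularization-free last-iterate convergence in zero-sum games via BNN dynamics. In \emph{Proc.\ AAMAS}, 2026. arXiv:2602.08938.

\bibitem{ERID} T.~Zhang, L.~Stella and J.~Barreiro-Gomez. Experience-replay innovative dynamics. In \emph{Proc.\ AAMAS}, 2025. Theorem numbers refer to arXiv:2501.12199.
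\end{thebibliography}

\end{document}
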